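\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}

\def\cE{\mathcal{E}}
\def\cV{\mathcal{V}}
\def\cY{\mathcal{Y}}
\def\cF{\mathcal{F}}
\def\bX{\mathbb{X}}
\def\eps{\varepsilon}
\def\bp{\bar p}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The simulation cost of exact inference\\ for models based on rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how much simulation exact Markov chain Monte Carlo needs when $n$ observations come from a rejection sampler with an intractable acceptance probability. The answer holds separately for every model, prior and data set. The best sampler that makes $m\ge n$ runs of the rejection sampler per iteration mixes like a Gibbs sampler that imputes about $n^2/m$ further observations. This limit applies to all samplers that treat the proposal distribution as a black box, reversible or not. It is attained by hiding the rejected proposals of Rao, Lin and Dunson among extra proposals. For worst-case data the cost is of order $n^2$, and every exact sampler with a linear budget mixes exponentially slowly. For data generated from the model, the cost at most sample sizes is at most of order $n(1+I^{1/2})$, where $I$ is the mutual information between parameter and data. This order is sharp, and gives $n^{3/2}$ for arbitrary priors. For a Gaussian process density model it gives $n\log n$.
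\end{abstract}

\section{Introduction}

A rejection sampler turns simple proposals into draws from a density that is known only up to normalization. If that density has a parameter $\theta$, the posterior given $n$ observations contains the acceptance probability $Z(\theta)$ raised to the power $-n$. Usually $Z(\theta)$ cannot be computed, and the posterior is then doubly intractable. Several Markov chains nevertheless leave it exactly invariant, at the price of simulating from the model in each iteration. The exchange algorithm \citep{murray} simulates a synthetic data set. The algorithm of \citet{rld} simulates the proposals that were rejected while the data were being generated.

\citet{rld} proved that their chain is uniformly ergodic, with a bound of the form $1-c^n$ on its rate. They suspected that most exact samplers slow down as $n$ grows, and remarked that they knew of no result of this kind. They also left open the mixing rates in their applications. Behind both points lies one question. How much simulation does a given posterior require, whatever exact algorithm is used?

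We answer this question by comparison with a statistical experiment. Suppose that we could collect $k$ further observations. We show that an exact sampler making fewer than a constant times $n^2/k$ simulations can hardly change any feature of $\theta$ that these observations would reveal. Conversely, one sampler, with a constant times $n+n^2/k$ simulations, refreshes every feature that they would leave uncertain. The cost is therefore of order $n+n^2/k$, where $k$ is the number of further observations needed to learn something substantial about $\theta$. When the acceptance function can vanish, the further observations must be diluted with proposals, as described in Section~\ref{sec:conv}.

The only assumption on the model is a lower bound on $Z(\theta)$. The parameter may be discrete or infinite dimensional, and the posterior may be multimodal. We apply the result to worst-case data, where it confirms the suspicion of \citet{rld} for all exact samplers at once, to data generated from an arbitrary prior, and to the Gaussian process density sampler of \citet{adams}.

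Throughout, we count simulations and treat other computation as free. In particular, as in the convergence theorem of \citet{rld}, our upper bounds assume that a conditional distribution with no intractable terms can be sampled.

\section{Rejection sampling and exact samplers}\label{sec:setting}

Let $\bX$ and $\Theta$ be standard Borel spaces. A proposal $y$ is drawn from a probability measure $\mu$ on $\bX$ and accepted with probability $a(y,\theta)\in[0,1]$. Write $\mu(g)=\int g\,\dif\mu$. We assume that, for a known $\alpha\in(0,1/2]$,
\[
 Z(\theta)=\mu\{a(\cdot,\theta)\}\ge\alpha\qquad(\theta\in\Theta).
\]
An accepted proposal has density $p_\theta=a(\cdot,\theta)/Z(\theta)\le1/\alpha$ with respect to $\mu$. Given observations $X=(x_1,\ldots,x_n)$, the posterior is
\begin{equation}\label{eq:post}
 \pi(\dif\theta)\propto Z(\theta)^{-n}\,\nu(\dif\theta),
\end{equation}
where $\nu$ is the prior multiplied by $\prod_i a(x_i,\theta)$.

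This setting includes every model covered by the convergence theorem of \citet{rld}. There the base measure is finite and the unnormalized density satisfies $0<b_f\le f\le B_f$, so we can normalize the base measure and take $a=f/B_f$. We also allow $a$ to vanish, as it does under truncation. If the proposal depends on $\theta$, one can let $y$ be the random seed that produces it. Sections~\ref{sec:inference}--\ref{sec:worst} still apply, since they use only the form \eqref{eq:post}.

A lower bound must exclude algorithms that simply compute $Z(\theta)$. Following the view of Monte Carlo in \citet{kong}, we regard $\mu$ as unknown and ask that a sampler remain correct when $\mu$ is slightly changed.

\begin{defn}\label{def:exact}
A sampler consists of two randomized procedures: a start-up, which extends $\theta$ to a state $S=(\theta,\xi)$, and a transition from $S$ to $S'=(\theta',\xi')$. Both may read fresh proposals from an independent and identically distributed stream. The sampler is \emph{exact} if the following holds for some $\delta>0$ and every probability measure $\mu'$ with $|\dif\mu'/\dif\mu-1|\le\delta$. When the stream has law $\mu'$, and $\theta$ is drawn from \eqref{eq:post} with $Z$ computed under $\mu'$, both procedures terminate and $S'$ has the same law as $S$.
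\end{defn}

The auxiliary variable $\xi$ may be empty, or it may hold a momentum or simulated data. The procedures may be tuned using full knowledge of $\mu$ and $\pi$. Unless stated otherwise, the stream has law $\mu$ and $\theta\sim\pi$.

\begin{defn}\label{def:budget}
A \emph{call} is a stretch of reads between two stopping times with the following property. Whenever a proposal is about to be read, the conditional expectation of the number of reads left in the stretch, including this one, is at most $1/\alpha$. A sampler has \emph{budget} $m$ if its start-up makes at most $m_0$ calls and its transition at most $m_1$, with $m_0+m_1\le m$.
\end{defn}

One run of the rejection sampler, at any adaptively chosen parameter value and with all rejected proposals visible, is a call. So is a batch of $\lfloor1/\alpha\rfloor$ proposals. With proposal law $\mu$, the exchange algorithm and the algorithm of \citet{rld} are exact with budget $n$, however they update $\theta$. The algorithm of \citet{moller}, with the model at a fixed parameter value as auxiliary density, has budget $2n$. Running a sampler with budget $m$ for $t$ iterations gives a sampler with budget $tm$.

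\section{Bayesian inference}\label{sec:inference}

\subsection{Sampling by hiding the rejected proposals}

Imputed rejections remove $Z(\theta)$ from the posterior, but they also carry information about the value of $\theta$ that produced them. This ties the next state to the current one. We weaken the tie by mixing them with extra proposals, which we call decoys, and forgetting which points are which. Algorithm~\ref{alg:decoy} gives the details. Its tuning parameter is an integer $m\ge n$, and we write $\lambda=m/\alpha$.

\begin{algorithm}
\caption{An iteration of the sampler $A_m$}\label{alg:decoy}
\begin{tabular}{p{1.4cm}p{12.2cm}}
\textbf{Input:} & The observations $X$ and the current value $\theta$\\
\textbf{Output:} & A new value $\theta'$\\
\hline
\end{tabular}
\begin{enumerate}
\item Run the rejection sampler at $\theta$ until $n$ proposals are accepted. Keep the rejected proposals, and let $R$ be their number.
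\item Draw $u\sim\mathrm{Gamma}(n+R,1)$ and $v\sim\mathrm{Uniform}(\lambda,2\lambda)$, and set $\ell=u+v$.
\item Draw a $\mathrm{Poisson}(v)$ number of decoys from $\mu$. Pool them with the rejected proposals to form an unlabelled collection $\cY$.
\item Draw $(\theta',u')$ from the distribution \eqref{eq:cond}, and discard $u'$, $\ell$ and $\cY$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:alg}
The conditional distribution of $(\theta,u)$ given $(\ell,\cY)$ is proportional to
\begin{equation}\label{eq:cond}
 u^{n-1}\prod_{y\in\cY}\{\ell-u\,a(y,\theta)\}\;\nu(\dif\theta)\,\dif u,
 \qquad \max(0,\ell-2\lambda)<u<\ell-\lambda .
\end{equation}
The sampler $A_m$ is exact and reversible, and has budget $5m$.
\end{proposition}

All proofs are in the appendix. Expression \eqref{eq:cond} involves neither $Z$ nor $\mu$, so step 4 is an ordinary sampling problem. One may replace that step by an invariant kernel whose spectral gap is always at least $\delta$. Our lower bounds on Dirichlet forms are then multiplied by $\delta$.

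\subsection{Related work}

The ingredients of Algorithm~\ref{alg:decoy} are known. Step 1 is that of \citet{rld}, who built on \citet{adams}. A gamma variable that removes a power of a normalizing constant is standard; see \citet{nieto}. Padding a Poisson auxiliary variable with a rate that does not depend on the state is due, in minibatch sampling, to \citet{zhang19}. They bound the resulting loss of spectral gap by a factor of the same form as our Corollary~\ref{cor:worst}(a).

Existing theory for doubly intractable samplers treats particular algorithms. \citet{wang} compares the exchange algorithm with the Metropolis--Hastings chain that knows $Z$, and \citet{yuan} extend such comparisons to a family of auxiliary variable methods. \citet{stumpf} obtain polynomial costs per iteration for a Bernoulli factory sampler. These results do not limit what other algorithms can do.

The closest lower bounds that we know concern subsampling. \citet{zhang20} bound the batch size of exact stateless Metropolis--Hastings methods on a worst-case target. \citet{johndrow} bound the cost of general subsampling chains by coupling two data sets. Information inequalities have also been used for Bernoulli factories \citep{mendo}. Our lower bound applies to each target and each function of the parameter, and is matched in each case. Its proof adapts the higher-order information inequalities of \citet{bhatt} to the invariance equation of a Markov chain, and identifies the resulting terms with the decomposition of \citet{hoeffding} for further observations. The upper bound compares two experiments through mean squared errors, in the spirit of the chi-squared description of less noisy channels by \citet{makur}.

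\section{Convergence properties}\label{sec:conv}

For a sampler $P$ in equilibrium and $\phi\in L^2(\pi)$, the Dirichlet form and asymptotic variance are
\begin{align*}
 \cE_P(\phi)&=\tfrac12E\{\phi(\theta')-\phi(\theta)\}^2=\var(\phi)-\cov\{\phi(\theta),\phi(\theta')\},\\
 \sigma_P^2(\phi)&=\liminf_{T\to\infty}\,T\var\Big\{\frac1T\sum_{t=1}^T\phi(\theta_t)\Big\}.
\end{align*}
For a reversible chain on $\Theta$, the spectral gap is the infimum of $\cE_P(\phi)/\var(\phi)$.

We now define the experiment with further observations. Fix $\eps\in(0,1]$, put
\[
 \bp_\theta=1-\eps+\eps p_\theta,
\]
and let $b$ and $B$ be constants with $b\le\bp_\theta\le B$ for all $\theta$. One can always take $b=1-\eps$ and $B=1-\eps+\eps/\alpha$. Draw $\theta\sim\pi$, and then draw $z_1,\ldots,z_k$ independently with density $\bp_\theta$. Each $z_i$ is a new observation with probability $\eps$, and is otherwise a plain proposal. The expected posterior variance that remains is
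\[
 \cV_k(\phi)=E\var\{\phi(\theta)\mid z_1,\ldots,z_k\}.
\]
It is nonincreasing in $k$. It is also the Dirichlet form of the Gibbs sampler $K_k$ that alternately draws $z=(z_1,\ldots,z_k)$ given $\theta$ and $\theta$ given $z$ \citep{liu}. This chain is itself doubly intractable and serves only as a reference.

\begin{theorem}\label{thm:lower}
Let $P$ be an exact sampler with budget $m\ge n$, and suppose that $30\eps^2km\le\alpha bn^2$. Then, for every $\phi\in L^2(\pi)$,
\[
 \cE_P(\phi)\le2\cV_k(\phi),\qquad \sigma^2_{K_k}(\phi)\le2\sigma_P^2(\phi)+\var(\phi).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $m\ge n$, $k\ge0$ and $\phi\in L^2(\pi)$,
\[
 \cE_{A_m}(\phi)\ge\left\{1-\frac nm-\frac{\alpha B\,n(n+1)}{\eps^2m(k+1)}\right\}\cV_k(\phi).
\]
\end{theorem}

A heuristic explains why $km$ is compared with $n^2$. A perturbation of $\mu$ of size $m^{-1/2}$ is invisible to the sampler, but moves the log posterior by about $nm^{-1/2}$. The random part of the log likelihood of $k$ new observations has size $k^{1/2}$. These agree when $k=n^2/m$.

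With $\eps=\alpha/2$, the two theorems match with constants that do not depend on anything, including $\alpha$.

\begin{theorem}\label{thm:main}
Let $\eps=\alpha/2$.

(a) Let $P$ be any exact sampler with budget $m\ge n$, and put $k=\lfloor n^2/(10\alpha m)\rfloor$. For every $\phi\in L^2(\pi)$,
\[
 \cE_P(\phi)\le2\cV_k(\phi)\le4\cE_{A_{250m}}(\phi),\qquad
 \sigma^2_{A_{250m}}(\phi)\le4\sigma^2_P(\phi)+3\var(\phi).
\]

(b) Let $k_*\le\infty$ be the least $k$ for which some $\phi$ has $\cV_k(\phi)<\var(\phi)/4$. Let $m_*$ be the least budget $m\ge n$ of an exact sampler under which every $\phi$ has lag-one autocorrelation at most $1/2$. Then
\[
 \max\left(n,\frac{n^2}{10\alpha k_*}\right)\le m_*\le30\left\lceil2n+\frac{24n^2}{\alpha k_*}\right\rceil .
\]
\end{theorem}

In part (a), about $n^2/(20m)$ of the $k$ draws are new observations. This part says that gradients, momenta, tempering and adaptive choices of where to simulate gain at most constant factors over data augmentation, as far as simulation is concerned. They can of course make step 4 cheaper to compute.

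Part (b) is the cost formula. Several iterations can be combined into one, so $m_*$ is the total simulation needed to halve all correlations, subject to a floor of one synthetic data set. The quantity $\alpha k_*/2$ is the expected number of new observations among the $k_*$ draws. If $a\ge\alpha$ everywhere, as in the theorem of \citet{rld}, no dilution is needed. The same proof with $\eps=1$, $b=\alpha$ and $B=1/\alpha$ gives $\alpha^2n^2/(30k_*)\le m_*\le30\lceil2n+4n^2/k_*\rceil$, where $k_*$ now counts ordinary observations.

\section{Worst-case data}\label{sec:worst}

The hardest posteriors are those in which a few more observations would settle an open question, such as a choice between two different distributions.

\begin{corollary}\label{cor:worst}
(a) For every model, prior and data set, and every $m\ge4n$, the spectral gap of $A_m$ is at least
\[
 \max\left\{1-n(n+2)/m,\ 2^{-1-32n^2/m}\right\}.
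\]

(b) Suppose that $D\subset\Theta$, $g:\bX\to[0,1]$, $t\in\mathbb R$ and $\Delta>0$ satisfy $\mu(gp_\theta)\ge t+\Delta$ for $\theta\in D$ and $\mu(gp_\theta)\le t-\Delta$ for $\theta\notin D$. Every exact sampler with budget $m\ge n$ then satisfies
\[
 \pr\{1_D(\theta')\ne1_D(\theta)\}\le4\exp\left(-\frac{\Delta^2}2\left\lfloor\frac{\alpha n^2}{15m}\right\rfloor\right).
\]
\end{corollary}

For example, let $\bX=\Theta=\{0,1\}$, with $\mu$ and the prior uniform. Let $a(y,\theta)$ be $3/4$ if $y=\theta$ and $1/4$ otherwise, and let half of the observations equal $1$. Part (b) applies with $\pi(D)=1/2$ and $\Delta=1/4$. Every exact sampler with budget $O(n)$ then needs exponentially many iterations to change state. The exponential dependence on $n$ in the bound of \citet{rld} is thus unavoidable for all such samplers. A budget of order $n^2$ is necessary and sufficient to remove it.

\section{Data generated from the model}\label{sec:typical}

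The data in the last example are very unlikely under either parameter value. Suppose now that $\theta$ is drawn from the prior and that $x_1,x_2,\ldots$ are drawn independently from $p_\theta$. Let $I_N$ be the mutual information between $\theta$ and $x_1,\ldots,x_N$. Since $p_\theta\le1/\alpha$, we have $I_N\le N\log(1/\alpha)$.

A spectral gap can be determined by sets of negligible posterior mass. We therefore measure dependence through bounded functions, and put
\[
 \rho(P)=\sup_{|\phi|\le1}\cov\{\phi(\theta),\phi(\theta')\}.
\]
This depends on $x_1,\ldots,x_n$, over which the probabilities and expectations below are taken.

\begin{theorem}\label{thm:typical}
(a) For every model and prior, if $C\ge2$ and $m\ge CN(1+I_N^{1/2})$, then
\[
 \frac1N\sum_{n=N}^{2N-1}E\rho(A_m)\le8C^{-1/4}.
\]

(b) For all integers $J\ge2000$ and $N\ge4J^2$, there are a model and a prior with $\alpha=1/2$ and $I_N\le7J^2$ that have the following property. For each $N\le n<2N$, with probability at least $1/20$, every exact sampler with budget at most $NJ/1000$ has $\rho(P)\ge3/4$.
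\end{theorem}

The order $N(1+I_N^{1/2})$ is therefore sharp over the whole range of $I_N$. For fixed $\alpha$, a budget of order $n^{3/2}$ suffices under any prior, for most data sets and most sample sizes. Taking $J=\lfloor N^{1/2}/2\rfloor$ shows that no smaller order suffices uniformly over models. So the linear budget of the standard algorithms can be too small even when the model is correct.

\section{The Gaussian process density sampler}\label{sec:gp}

In the model of \citet{adams}, the parameter is a function $f$ and $a(y,f)=1/\{1+e^{-f(y)}\}$. Let $f$ be a centred Gaussian process whose covariance operator on $L^2(\mu)$ has summable eigenvalues $\omega_j$. We hold the hyperparameters fixed, and condition the prior on $Z(f)\ge\alpha$. Because $Z(-f)=1-Z(f)$, this event has probability at least $1/2$.

\begin{corollary}\label{cor:gp}
For this prior, $I_N\le\alpha^{-1}\sum_j\log(1+N\omega_j)$. If $\mu$ is a normal distribution on the line and the kernel is squared exponential, the bound of Theorem~\ref{thm:typical}(a) holds with $m=O(CN\log N)$.
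\end{corollary}

These are the kernel and the form of proposal used in the experiments of \citet{rld}. The simulation cost is thus within a logarithmic factor of one synthetic data set, although the parameter is infinite dimensional and the likelihood is not log-concave.

\section{Discussion}

We have reduced the simulation cost of exact inference to a question about the posterior alone: how quickly would further observations change it? Any bound on $\cV_k$ for a particular model now gives a bound on the best exact sampler for that model.

The results have four limitations. First, they concern chains in equilibrium, and the cost of burn-in may be larger. Second, they do not bound the computation in step 4 of Algorithm~\ref{alg:decoy}. Third, an algorithm whose validity rests on analytic facts about $\mu$ falls outside Definition~\ref{def:exact} and may do better. An example of such a fact is that a parameter-dependent proposal density integrates to one.

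Finally, the budget is a stronger constraint than a bound on the mean cost. Consider the chain that applies $A_{2n(n+2)}$ with probability $1/n$ and otherwise stays put. It makes $O(n)$ calls on average and has spectral gap at least $1/(2n)$. Theorem~\ref{thm:lower} is therefore false for mean cost, although this example saves nothing in total. We do not know whether Theorem~\ref{thm:main}(b) holds for mean cost, or what replaces it for approximate samplers.

\appendix
\section{Proofs}

\subsection{The sampler}

\begin{proof}[Proof of Proposition~\ref{prop:alg}]
Let proposals arrive at the times of a unit-rate Poisson process. The time of the $n$th acceptance is $\mathrm{Gamma}(n+R,1)$ given the outcome of step 1, so we may take it to be $u$. Accepted and rejected proposals form independent Poisson processes. Hence, given $\theta$, the variable $u$ has density $Z^nu^{n-1}e^{-uZ}/(n-1)!$, where $Z=Z(\theta)$. Given $u$ also, the rejected proposals form a Poisson process with intensity $u\{1-a(\cdot,\theta)\}$ with respect to $\mu$.

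After the decoys are added, $\cY$ is Poisson with intensity $\ell-ua(\cdot,\theta)$. Its density with respect to the Poisson process with intensity $1$ is $e^{1-\ell+uZ}\prod_{y\in\cY}\{\ell-ua(y,\theta)\}$. Multiply this by \eqref{eq:post}, by the density of $u$ and by $\lambda^{-1}1(\lambda<\ell-u<2\lambda)$. All terms in $Z$ cancel, and \eqref{eq:cond} follows. The same calculation applies to any proposal law near $\mu$. So $A_m$ is exact, and as a marginal of a two-block Gibbs sampler it is reversible and positive.

Step 1 makes $n$ calls. Split the decoys into $4m$ independent Poisson batches, each with mean $\kappa\le1/(2\alpha)$, and in each batch decide one read at a time whether to continue. A Poisson variable $T$ with mean $\kappa$ has $E(T\mid T\ge i)=\kappa+i\pr(T=i\mid T\ge i)\le\kappa+i$. The expected number of reads left is thus at most $1+\kappa\le1/\alpha$, and each batch is a call.
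\end{proof}

\subsection{The limit on exact samplers}

Let $y_1,\ldots,y_\tau$ be the proposals read by the start-up and one transition of a sampler with budget $m$. By Markov's inequality, a call in progress ends within $\lceil2/\alpha\rceil$ further reads with conditional probability at least $1/2$. So $\tau$ has a finite exponential moment, uniformly in $\theta$. This justifies the uses of optional stopping below.

Let $e:\bX\to\mathbb R^d$ be bounded, with $\mu(e)=0$ and $\mu(ee^T)=I$. Define $U_0=1$ and
\[
 U_r=\sum_{1\le i_1<\cdots<i_r\le\tau}e(y_{i_1})\otimes\cdots\otimes e(y_{i_r}).
\]
We give tensors the Euclidean norm $|\cdot|$. For a random tensor $U$, define
\[
 \|U\|^2=\sup_{|v|=1}E(\langle U,v\rangle^2\mid\theta).
\]
This is the largest eigenvalue of $E(UU^T\mid\theta)$, and $\|\cdot\|$ satisfies the triangle inequality. Suppose that $\theta$ and $U$ are measurable with respect to a $\sigma$-field $\cF$ and that $E(VV^T\mid\cF)\preceq\kappa I$. Then $UU^T\otimes E(VV^T\mid\cF)\preceq\kappa\,UU^T\otimes I$, and so
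\begin{equation}\label{eq:tensor}
 \|U\otimes V\|^2\le\kappa\|U\|^2 .
\end{equation}

\begin{lemma}\label{lem:U}
For $r\ge1$, $E(U_r\mid\theta)=0$ and $\|U_r\|^2\le(8/\alpha)^r\binom{m+r-1}r$.
\end{lemma}

\begin{proof}
First consider one call, of length $T$, and condition on everything before it. Let $V_r(j)$ be the analogue of $U_r$ formed from its first $\min(j,T)$ proposals, and write $V_r=V_r(T)$. Let $\cF_j$ contain everything up to and including the decision whether to make read $j+1$ of the call. Then $V_r(j)$ is a martingale, with mean zero if $r\ge1$. We claim that
\begin{equation}\label{eq:call}
 E(V_rV_r^T)\preceq(4/\alpha)^rI .
\end{equation}
This is clear for $r=0$. For $r\ge1$, split a tensor $v$ along its last index into $v_1,\ldots,v_d$, and put $N_l(j)=\langle V_{r-1}(j),v_l\rangle$. Martingale increments are orthogonal and $e$ is orthonormal, so
\[
 E\langle V_r,v\rangle^2=\sum_{l=1}^dE\sum_{j=0}^{T-1}N_l(j)^2 .
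\]
Let $Q_l(j)=\max_{i\le j}N_l(i)^2$ and $Q_l(-1)=0$. Summation by parts, Definition~\ref{def:budget} and Doob's inequality give
\[
 E\sum_{j=0}^{T-1}Q_l(j)=E\sum_{j\ge0}\{Q_l(j)-Q_l(j-1)\}(T-j)_+
 \le\frac1\alpha EQ_l(T)\le\frac4\alpha E\langle V_{r-1},v_l\rangle^2 .
\]
Since $\sum_l|v_l|^2=|v|^2$, \eqref{eq:call} follows by induction.

Now let $U_r^{(s)}$ be formed from the first $s$ calls, padding with empty calls if necessary, and put $u_r(s)=\|U_r^{(s)}\|^2$. With $V_l$ formed from call $s$,
\[
 U_r^{(s)}=U_r^{(s-1)}+\sum_{l=1}^rU_{r-l}^{(s-1)}\otimes V_l .
\]
The sum has mean zero given the past. Apply \eqref{eq:tensor}, \eqref{eq:call}, and the Cauchy--Schwarz inequality with weights $2^{-l}$:
\[
 u_r(s)\le u_r(s-1)+\Big[\sum_{l=1}^r\{(4/\alpha)^lu_{r-l}(s-1)\}^{1/2}\Big]^2
 \le\sum_{l=0}^r(8/\alpha)^lu_{r-l}(s-1).
\]
As $u_0(s)=1$ and $u_r(0)=0$ for $r\ge1$, the number $u_r(m)$ is at most the coefficient of $t^r$ in $(1-8t/\alpha)^{-m}$.
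\end{proof}

The next lemma is the main step. It turns a statistic of the further observations into a statistic of the sampler's own simulations that is orthogonal to every move of the sampler. Let $\mathcal H_k$ be the linear span of the functions $\prod_{i=1}^kg(z_i)$ with $g$ bounded.

\begin{lemma}\label{lem:M}
Under the assumptions of Theorem~\ref{thm:lower}, for each $h\in\mathcal H_k$ there is a square-integrable function $M$ of $(\theta,y_1,\ldots,y_\tau)$ such that
\begin{gather}
 E[M\{\psi(S')-\psi(S)\}]=0\quad\text{whenever }E\psi(S)^2<\infty,\label{eq:orth}\\
 E(M\mid\theta)=E\{h(z)\mid\theta\},\qquad \var(M\mid\theta)\le\var\{h(z)\mid\theta\}.\label{eq:moments}
\end{gather}
\end{lemma}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$, which forces $b>0$. Choose $e$ as above so that the finitely many functions $g$ occurring in $h$ lie in the span of $1$ and the coordinates of $e$. Put $w=\mu(ep_\theta)$. Bessel's inequality gives $|w|^2\le\mu(p_\theta^2)\le1/\alpha$. Under $\bp_\theta$, the vector $e$ has mean $\eps w$, and its covariance is at least $bI$ because $\bp_\theta\ge b$.

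Expand $h$ in the basis formed by $1$ and $e-\eps w$:
\[
 h(z)=\sum_{J\subset\{1,\ldots,k\}}\Big\langle h_{|J|},\bigotimes_{i\in J}\{e(z_i)-\eps w\}\Big\rangle .
\]
The symmetric tensors $h_j$ depend on $\theta$ and are linear in $h$. The terms are orthogonal given $\theta$, so
\begin{equation}\label{eq:hoeff}
 E(h\mid\theta)=h_0,\qquad \var(h\mid\theta)\ge\sum_{j=1}^k\binom kjb^j|h_j|^2 .
\end{equation}
Define $L_0=1$, $L_j=\sum_{r=1}^j\binom{j-1}{r-1}U_r\otimes w^{\otimes(j-r)}$ for $j\ge1$, and
\begin{equation}\label{eq:M}
 M=\sum_{j=0}^k(-\eps)^j\binom kj\binom{n+j-1}j^{-1}\langle h_j,L_j\rangle .
\end{equation}

\emph{Proof of \eqref{eq:moments}.} Lemma~\ref{lem:U} gives $E(M\mid\theta)=h_0$. Since $\binom{m+r-1}r$ is nondecreasing in $r$ and $(1+\sqrt8)^2<15$, it also gives
\[
 \|L_j\|\le\binom{m+j-1}j^{1/2}\alpha^{-j/2}\sum_{r=1}^j\binom{j-1}{r-1}8^{r/2}
 \le\binom{m+j-1}j^{1/2}(15/\alpha)^{j/2}.
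\]
By the triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:hoeff},
\[
 \var(M\mid\theta)\le\var(h\mid\theta)\sum_{j=1}^k\left(\frac{15\eps^2}{\alpha b}\right)^j\,\prod_{i=0}^{j-1}\frac{(k-i)(m+i)}{(n+i)^2}.
\]
Because $m\ge n$, each factor of the product is at most $km/n^2$. The sum is therefore at most $\sum_{j\ge1}2^{-j}=1$. This proves \eqref{eq:moments}, and shows that $M$ is square integrable.

\emph{Proof of \eqref{eq:orth}.} By linearity and density we may assume that $\psi$ is bounded and that $h=\prod_ig(z_i)$, with $g=g_0+\langle\gamma,e\rangle$ and $g_0$ constant. Then $h_j=c^{k-j}\gamma^{\otimes j}$, where $c=g_0+\eps\langle\gamma,w\rangle$ is a bounded function of $\theta$. For small real $t$, define a probability measure $\mu_t$ by
\[
 \frac{\dif\mu_t}{\dif\mu}=1+\frac{t\eps}{1+tg_0}\langle\gamma,e\rangle .
\]
Its acceptance probability is $Z(\theta)(1+tc)/(1+tg_0)$. Replacing $\mu$ by $\mu_t$, in both the posterior and the stream, therefore multiplies the law of the whole iteration by a constant times
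\[
 F(t)=(1+tc)^{-n}\prod_{i=1}^\tau\left\{1+\frac{t\eps}{1+tg_0}\langle\gamma,e(y_i)\rangle\right\}.
\]
Exactness gives $E[F(t)\{\psi(S')-\psi(S)\}]=0$ for all small real $t$. On a small complex disc, $F$ is analytic and dominated by an integrable variable, because $\tau$ has an exponential moment. Hence every Taylor coefficient of $F$ is orthogonal to $\psi(S')-\psi(S)$.

To compute these coefficients, put $s=t\eps/(1+tc)$. Then $t\eps/(1+tg_0)=s/(1-s\langle\gamma,w\rangle)$, and the product in $F(t)$ equals
\[
 \sum_{r\ge0}\frac{s^r\langle\gamma^{\otimes r},U_r\rangle}{(1-s\langle\gamma,w\rangle)^r}
 =\sum_{j\ge0}s^j\langle\gamma^{\otimes j},L_j\rangle .
\]
So $F(t)=\sum_j(t\eps)^j(1+tc)^{-n-j}\langle\gamma^{\otimes j},L_j\rangle$, and the coefficient of $t^k$ is
\[
 \sum_{j=0}^k\binom{-n-j}{k-j}\eps^j\langle h_j,L_j\rangle .
\]
Finally, $\binom{-n-j}{k-j}=(-1)^j\binom{-n}k\binom kj\binom{n+j-1}j^{-1}$. The coefficient is thus $\binom{-n}kM$, which proves \eqref{eq:orth}.
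\end{proof}

We use the standard variational formula for a reversible chain $K$ on $\Theta$, which follows from the spectral theorem and allows the value $+\infty$:
\begin{equation}\label{eq:variational}
 \sigma_K^2(\phi)+\var(\phi)=2\sup_{\chi\in L^2(\pi)}\{2\cov(\phi,\chi)-\cE_K(\chi)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By polarization, $\mathcal H_k$ contains the symmetrized products of bounded functions. It is therefore dense among the symmetric square-integrable functions of $z$. Since $E(\phi\mid z)$ is symmetric,
\begin{equation}\label{eq:inf}
 \cV_k(\phi)=\inf_{h\in\mathcal H_k}E\{\phi(\theta)-h(z)\}^2 .
\end{equation}
Take $h\in\mathcal H_k$ and the corresponding $M$. Stationarity and \eqref{eq:orth} give
\[
 \cE_P(\phi)=E[\{\phi(\theta)-\phi(\theta')\}\{\phi(\theta)-M\}]
 \le\big[2\cE_P(\phi)\,E\{\phi(\theta)-M\}^2\big]^{1/2}.
\]
By \eqref{eq:moments}, $E(\phi-M)^2\le E(\phi-h)^2$. With \eqref{eq:inf}, this proves the first claim.

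For the second, assume that $\phi$ has mean zero and that $\sigma_P^2(\phi)<\infty$. Put $H(S)=E(M\mid S)$ and $D(S,S')=E(M\mid S,S')-H(S)$. Then $E(D\mid S)=0$ and $ED^2\le E\var(M\mid\theta)\le E\var(h\mid\theta)$. Along the stationary chain, define the martingale
\[
 W_t=H(S_0)+\sum_{i<t}D(S_i,S_{i+1}).
\]
Equation \eqref{eq:orth} says that $E\{\psi(S')D\}=E(\psi H)-E\{(P\psi)H\}$. Hence
\[
 E\{\psi(S_{t+1})W_{t+1}\}=E\{P\psi(S_t)W_t\}+E(\psi H)-E\{(P\psi)H\},
\]
and by induction $E\{\psi(S_t)W_t\}=E(\psi H)$ for all $t$ and $\psi$. In particular, $E\{\phi(\theta_t)W_T\}=\cov(\phi,h)$ for $t\le T$. Average over $t$, apply the Cauchy--Schwarz inequality with $EW_T^2=EH^2+T\,ED^2$, and let $T\to\infty$. This gives
\[
 \cov(\phi,h)^2\le\sigma_P^2(\phi)\,E\var(h\mid\theta).
\]
Write $G=E(h\mid\theta)$. For any $\chi\in L^2(\pi)$,
\begin{align*}
 2\cov(\phi,\chi)-E(\chi-h)^2
 &=\{2\cov(\phi,\chi-G)-E(\chi-G)^2\}+\{2\cov(\phi,h)-E\var(h\mid\theta)\}\\
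 &\le\var(\phi)+\sigma_P^2(\phi).
\end{align*}
Take the supremum over $h$ and $\chi$, and use \eqref{eq:inf} and \eqref{eq:variational}.
\end{proof}

\subsection{Attaining the limit}

\begin{lemma}\label{lem:poisson}
Fix $s>0$ and $\ell\ge\lambda+s/\alpha$, and put $\kappa=Bs^2/(\eps^2\lambda)$. Given $\theta\sim\pi$, let $\cY$ and $\cY'$ be Poisson processes with intensities $\ell-sp_\theta$ and $\kappa\bp_\theta$ with respect to $\mu$. Then $E\var(\phi\mid\cY)\ge E\var(\phi\mid\cY')$.
\end{lemma}

\begin{proof}
Write $q_\theta=\ell-sp_\theta=\ell'-(s/\eps)\bp_\theta$, where $\ell'=\ell+s(1-\eps)/\eps$. Note that $q_\theta\ge\lambda$. For measurable $g:\bX\to(-1,0]$, define
\[
 F_g=\prod_{y\in\cY}\{1+g(y)\},\qquad
 F_g'=e^{\ell'\mu(g)}\prod_{y\in\cY'}\left\{1-\frac{s\,g(y)}{\eps\kappa}\right\}.
\]
By the Poisson generating functional, both have conditional mean $m_g=\exp\{\mu(gq_\theta)\}$ given $\theta$. For functions $g_1,\ldots,g_r$, the same formula gives
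\[
 E(F_{g_i}F_{g_j}\mid\theta)=m_{g_i}m_{g_j}e^{C_{ij}},\qquad
 E(F'_{g_i}F'_{g_j}\mid\theta)=m_{g_i}m_{g_j}e^{C'_{ij}},
\]
where $C_{ij}=\mu(g_ig_jq_\theta)$ and $C'_{ij}=\mu(g_ig_j\lambda\bp_\theta/B)$. Since $\lambda\bp_\theta/B\le q_\theta$, we have $C\succeq C'\succeq0$. By the Schur product theorem, the matrix with entries
\[
 e^{C_{ij}}-e^{C'_{ij}}=e^{C'_{ij}}\big(e^{C_{ij}-C'_{ij}}-1\big)
\]
is positive semidefinite.

Thus, for constants $c_i$, the statistics $F=\sum c_iF_{g_i}$ and $F'=\sum c_iF'_{g_i}$ have the same conditional mean, and $F'$ has no larger conditional second moment. Therefore
\[
 E(\phi-F)^2\ge E(\phi-F')^2\ge E\var(\phi\mid\cY').
\]
The functions $F_g$ are bounded, include $1$, are closed under products and generate the $\sigma$-field of $\cY$. Their span is therefore dense in $L^2$, and the infimum of the left side is $E\var(\phi\mid\cY)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
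We have $\cE_{A_m}(\phi)=E\var(\phi\mid\ell,\cY)$. Put $s=uZ(\theta)$. Given $\theta$, the variable $s$ has the $\mathrm{Gamma}(n,1)$ law, which we denote by $\Gamma_n$. Given $s$ also, $\ell$ is uniform between $\lambda+s/Z(\theta)$ and $2\lambda+s/Z(\theta)$. For every $\theta$, the law of $(s,\ell)$ thus dominates the measure
\[
 \eta(\dif s,\dif\ell)=\Gamma_n(\dif s)\,\lambda^{-1}1(\lambda+s/\alpha\le\ell\le2\lambda)\,\dif\ell .
\]
This has mass at least $1-n/(\alpha\lambda)=1-n/m$, and $\int s^2\,\dif\eta\le n(n+1)$.

Given $(\theta,s,\ell)$, the process $\cY$ is Poisson with intensity $\ell-sp_\theta$. By Lemma~\ref{lem:poisson}, every estimator of $\phi$ based on $(\ell,\cY)$ then has mean squared error at least $\int E\var(\phi\mid\cY')\,\dif\eta$. The process $\cY'$ consists of a $\mathrm{Poisson}(\kappa)$ number of draws from $\bp_\theta$, and this number is independent of $\theta$. It exceeds $k$ with probability at most $\kappa/(k+1)$. Hence
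\[
 \cE_{A_m}(\phi)\ge\cV_k(\phi)\int\left\{1-\frac{Bs^2}{\eps^2\lambda(k+1)}\right\}\dif\eta,
\]
and the result follows because $\lambda=m/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With $\eps=\alpha/2$ we may take $b=3/4$ and $B=3/2$. The condition of Theorem~\ref{thm:lower} becomes $10\alpha km\le n^2$. The factor in Theorem~\ref{thm:upper} for $A_{m'}$ is at least
\begin{equation}\label{eq:factor}
 1-\frac n{m'}-\frac{12n^2}{\alpha m'(k+1)}.
\end{equation}

For (a), take $m'=250m$. Since $k+1>n^2/(10\alpha m)$, \eqref{eq:factor} is at least $1-121/250>1/2$. This gives the inequalities between Dirichlet forms. By \eqref{eq:variational} and Theorem~\ref{thm:lower},
\[
 \sigma^2_{A_{m'}}(\phi)+\var(\phi)\le2\{\sigma^2_{K_k}(\phi)+\var(\phi)\}\le4\{\sigma_P^2(\phi)+\var(\phi)\}.
\]

For (b), suppose that $n\le m\le n^2/(10\alpha k_*)$. Theorem~\ref{thm:lower} with $k=k_*$ gives a function with $\cE_P(\phi)<\var(\phi)/2$, whose autocorrelation exceeds $1/2$. Conversely, take $k=k_*-1$ and $m'=\lceil2n+24n^2/(\alpha k_*)\rceil$, letting $k\to\infty$ if $k_*=\infty$. Then \eqref{eq:factor} is at least $1/2$, so $A_{m'}$ has spectral gap at least $1/8$. It is a positive operator, so six iterations have autocorrelation at most $(7/8)^6<1/2$. Their budget is $30m'$.
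\end{proof}

\subsection{The applications}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The first bound in (a) is Theorem~\ref{thm:upper} with $\eps=1$, $B=1/\alpha$ and $k=0$. For the second, take $\eps=1/2$, $B=1/\alpha$ and $k=\lfloor32n^2/m\rfloor$. The factor in Theorem~\ref{thm:upper} is then at least $1/2$. The law of $(\theta,z)$ dominates $2^{-k}\pi\otimes\mu^{\otimes k}$, so $\cV_k(\phi)\ge2^{-k}\var(\phi)$.

For (b), apply Theorem~\ref{thm:lower} with $\eps=b=1/2$ and $k=\lfloor\alpha n^2/(15m)\rfloor$; we may assume $k\ge1$. Estimate $1_D(\theta)$ by testing whether the average of $g(z_i)$ exceeds $\{t+\mu(g)\}/2$. Hoeffding's inequality gives $\cV_k(1_D)\le\exp(-k\Delta^2/2)$. The probability to be bounded equals $2\cE_P(1_D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(a)]
Take $\eps=1$, $B=1/\alpha$ and $k=\lfloor N/\{C^{1/2}(1+I_N^{1/2})\}\rfloor$, so that $m(k+1)\ge C^{1/2}N^2$. For $N\le n<2N$, Theorem~\ref{thm:upper} gives
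\begin{equation}\label{eq:rho}
 \rho(A_m)\le R_n+2C^{-1}+4C^{-1/2},\qquad R_n=\sup_{|\phi|\le1}\var\{E(\phi\mid z)\}.
\end{equation}

Fix the data, and let $z'$ be a second sample of size $k$, independent of $z$ given $\theta$. Let $\iota_n$ be the mutual information between $z$ and $z'$ for these data. For $|\phi|\le1$, put $h(z)=E(\phi\mid z)$ and $G=E(h\mid\theta)$. Then $\var(h)=\cov(\phi,G)$, and so
\[
 \var(h)^2\le\var(G)=\cov\{h(z),h(z')\}\le(2\iota_n)^{1/2},
\]
where the last step is Pinsker's inequality. Thus $R_n^4\le2\iota_n$.

We bound $\iota_n$ on average by a telescoping argument of the kind used by \citet{montanari}. Let $i_n=I(\theta;x_{n+1}\mid x_1,\ldots,x_n)$. The observations are independent and identically distributed given $\theta$, so the chain rule gives
\[
 E\iota_n=I(\theta;z'\mid X)-I(\theta;z'\mid X,z)=\sum_{j=0}^{k-1}(i_{n+j}-i_{n+k+j}).
\]
The same identity with samples of size one shows that $i_n$ is nonincreasing. Hence $i_N\le I_N/N$. Summing over $n$, we obtain
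\[
 \frac1N\sum_{n=N}^{2N-1}ER_n^4\le\frac{2k^2i_N}N\le\frac{2k^2I_N}{N^2}\le\frac2C .
\]
By Jensen's inequality and \eqref{eq:rho}, the average of $E\rho(A_m)$ is at most $(2/C)^{1/4}+2C^{-1}+4C^{-1/2}\le8C^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}(b)]
We construct linear systems of staggered sizes, so that at any sample size one of them is likely to be a single equation short of being solved.

Let $\theta=(\theta_1,\ldots,\theta_{4J})$ be uniform, with $\theta_j\in\mathbb F_2^j$. For each $j\le4J$, a proposal has type $j$ with probability $J/N$. It then consists of $j$ and a uniform pair $(v,s)\in\mathbb F_2^j\times\mathbb F_2$, and is accepted if and only if $s=\langle v,\theta_j\rangle$. With the remaining probability $1-4J^2/N$, the proposal is a blank symbol, accepted with probability $1/2$. Then $Z(\theta)=1/2$. An observation has type $j$ with probability $J/N$, and its vector $v$ is then uniform. Also $I_N\le\log|\Theta|=2J(4J+1)\log2\le7J^2$.

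Let $n_j$ be the number of observations of type $j$. Call $j$ critical if $n_j=j-1$ and the corresponding vectors $v$ are linearly independent. Given $n_j=j-1$, independence has probability $\prod_{i=2}^j(1-2^{-i})\ge1/2$. Let $W$ be the number of critical indices. The counts $n_j$ are exchangeable, with mean less than $2J$, so
\begin{align*}
 EW&\ge\tfrac12\sum_{j=1}^{4J}\pr(n_1=j-1)=\tfrac12\pr(n_1<4J)\ge\tfrac14,\\
 E\{W(W-1)\}&\le\sum_{i\ne j}\pr(n_1=i-1,\,n_2=j-1)\le1 .
\end{align*}
Hence $\pr(W\ge1)\ge(EW)^2/(1+EW)\ge1/20$.

If $j$ is critical, the posterior of $\theta_j$ is uniform on two candidates. Let $\phi=\pm1$ indicate which is taken, and set $\eps=b=1/2$. With probability $J/(2N)$, a draw from $\bp_\theta$ has type $j$ and a vector $v$ that separates the candidates. Its bit $s$ then votes for the true candidate with probability $3/4$. Keep only the votes. For one draw, the Hellinger affinity between the two hypotheses is
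\[
 1-\frac J{2N}\left(1-\frac{\sqrt3}2\right)\le1-\frac J{15N}.
\]
Writing $q$ for the probability of $\phi=1$ given the votes, we get
\[
 \cV_k(\phi)\le4E\{q(1-q)\}\le2E[\{q(1-q)\}^{1/2}]\le\exp\{-kJ/(15N)\}.
\]
Take $m=\lfloor NJ/1000\rfloor\ge n$ and $k=\lfloor n^2/(30m)\rfloor$. Since $N/J\ge4$, we have $k\ge33N/J$. Theorem~\ref{thm:lower} now gives $\rho(P)\ge1-\cE_P(\phi)\ge1-2e^{-2.2}>3/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gp}]
Put $\Lambda=\sum_j\log(1+N\omega_j)$. Let $W$ consist of the coefficients of $f$ in the eigenbasis, each with independent normal noise of variance $1/N$ added. Let $\hat f$ be the mean of $f$ given $W$ under the unconditioned Gaussian prior. Under that prior,
\[
 I(f;W)=\Lambda/2,\qquad N\,E\mu\{(f-\hat f)^2\}=\sum_j\frac{N\omega_j}{1+N\omega_j}\le\Lambda .
\]
Conditioning on an event of probability at least $1/2$ at most doubles both quantities. For the first, this is because $I(f;W)$ is at most the expected divergence of the law of $W$ given $f$ from any fixed law, here the unconditioned marginal.

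The Kullback--Leibler divergence between Bernoulli laws with log odds $t$ and $t'$ is at most $(t-t')^2/8$. Applying the chain rule to a proposal together with its acceptance indicator gives
\[
 Z(f)\KL(p_f,p_{\hat f})\le\mu\{(f-\hat f)^2\}/8 .
\]
Therefore
\[
 I_N\le I(f;W)+N\,E\KL(p_f,p_{\hat f})\le\Lambda+\Lambda/(4\alpha)\le\Lambda/\alpha .
\]
For a squared exponential kernel and a normal $\mu$ on the line, the eigenvalues form a decreasing geometric sequence \citep[Section 4.3.1]{rasmussen}. Then $\Lambda=O(\log^2N)$.
\end{proof}

\end{document}
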